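# Explicit two-sided bounds for overall risk minimization and permutation sums

Claude

*Autonomous unpublished manuscript*

**Summary.** Vapnik's transductive bound depends on the exact distribution of the error under a random permutation of the patterns. Its explicit versions replace that distribution by a one-sided estimate. We recover the distribution itself, up to a bounded shift of the threshold, for every sum $\sum_i a_{i\pi(i)}$ with entries in $[0,1]$: the Chernoff exponent, read on the Gaussian scale, locates every quantile to within an absolute constant. No condition is placed on the size, the variance or the confidence level. Matrix scaling gives an explicit version. For a split into a training set and a working set, the explicit formula is accurate to within two units of total loss, for any loss in $[0,1]$ and any sizes of the two sets.

## 1 Introduction

In transductive learning the patterns are fixed in advance. The only random object is the permutation that decides which of them are labelled. A transductive error bound is therefore a statement about sums over a random permutation. Since it must hold for many decision rules at once, it uses these sums far in their tails.

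Vapnik's Overall Risk Minimization (ORM) bound [2] uses exact tail probabilities and is implicit. Decherchi, Gastaldo, Ridella and Zunino [1] made it explicit through an inequality of Hush and Scovel [3]. They observed that their formula deteriorates when the two sets are unbalanced, and suggested looking for better concentration inequalities. Behind this suggestion lies a more basic question: how much accuracy must be given up when the exact tail is replaced by a formula?

We show that a bounded amount of total loss is enough. This holds for real-valued losses, where no hypergeometric formula exists. The underlying theorem covers every linear permutation statistic, including splits into many parts, weighted errors and rank correlations.

Section 2 recalls the implicit bound and earlier work. Section 3 proves the three theorems. Section 4 derives the ORM bound and examines what can be improved. The following conventions are used:

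- There are $n=l+k$ patterns, with $l\ge1$ labelled and $k\ge1$ unlabelled. The mean losses of a rule on the training, working and complete sets are $\nu,\nu_\tau,\nu_0$. The number of distinct loss vectors is $N$, and the confidence level is $1-\delta$.
- $a=(a_{ij})$ is an $n\times n$ matrix with entries in $[0,1]$, $\pi$ is a uniform permutation, and $S=\sum_i a_{i\pi(i)}$. The mean, variance, minimum and maximum of $S$ are $\mu,\sigma^2,s_-,s_+$.
- $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$. The binary relative entropy is $\mathrm{kl}$, and $\operatorname{per}$ is the permanent.
- $K(\theta)=\ln Ee^{\theta S}$, the Chernoff exponent is $I(x)=\sup_\theta\{\theta x-K(\theta)\}$, and $w(x)=\operatorname{sgn}(x-\mu)\sqrt{2I(x)}$.
- For a doubly stochastic matrix $B$, put $H(B)=\sum B_{ij}\ln(nB_{ij})$ and $\langle a,B\rangle=\sum a_{ij}B_{ij}$. The entropy exponent is $J(x)=\min\{H(B):\langle a,B\rangle=x\}$, and $v(x)=\operatorname{sgn}(x-\mu)\sqrt{2J(x)}$.

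Both $w$ and $v$ are nondecreasing, and both are infinite outside $[s_-,s_+]$.

## 2 Overall Risk Minimization and permutation sums

If a rule has loss $a_i$ on pattern $i$, its total loss $k\nu_\tau$ on the working set is the sum $S$ for

$$a_{ij}=a_i\,\mathbf 1\{j>l\}. \tag{1}$$

For binary losses $S$ is hypergeometric, and ORM rests on the following statement.

**Theorem 2.1.** *(Theorem 8.2 in [2]) Let $\Gamma(\varepsilon)$ be the probability that $|\nu-\nu_\tau|>\varepsilon\sqrt{\nu_0}$ for a single rule, maximized over its total number of errors. The probability that this inequality holds for some rule is at most $N\Gamma(\varepsilon)$.*

What is needed is thus the quantile of $S$ at level $\delta/N$. Explicit upper estimates are given in [1, 3, 4, 5, 6]. The rate function of sampling without replacement is used for confidence intervals in [7]. For the binomial law much more is known.

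**Theorem 2.2.** *(Alfers and Dinges [8], Zubkov and Serov [9]) If $X$ is binomial with parameters $n,p$ and $0<x<n$ is an integer, then*

$$P\{X>x\}\le\bar\Phi\Big(\operatorname{sgn}(x-np)\sqrt{2n\,\mathrm{kl}(x/n,p)}\Big)\le P\{X\ge x\}.$$

This is the closest model for our results. Harremoës [10] conjectured its hypergeometric analogue.

For general permutation sums, Hoeffding [11] proved a central limit theorem and Bolthausen [12] a Berry–Esseen bound. Chen, Fang and Shao [13] control the relative error of the normal approximation up to order $\sigma^{1/3}$ standard deviations. The entropy exponent describes large deviations to leading order when the matrices converge to a limit [14]. For the split (1) there are saddlepoint approximations [15] and Cramér-type theorems [16], which are asymptotic or hold in a restricted range. To our knowledge, no earlier result locates all quantiles to within a constant, either for general matrices or for real-valued losses in (1).

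We use three published inequalities.

- **(A)** For an $n\times n$ matrix $M$, $|\operatorname{per}M|\le n!\prod_i\big(\frac1n\sum_j|M_{ij}|^2\big)^{1/2}$ [17].
- **(B)** For a uniform permutation $\rho$ of $m$ objects, $\operatorname{Var}f\le\frac1{2m}\sum_\tau E(f(\rho)-f(\rho\tau))^2$, where $\tau$ runs over transpositions [18].
- **(C)** A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ [19].

Finally, let $\Lambda(\theta)=\max_B\{\theta\langle a,B\rangle-H(B)\}$. The maximizer $B(\theta)$ is the unique doubly stochastic matrix of the form $(\alpha_i\beta_je^{\theta a_{ij}})$, found by alternately normalizing rows and columns [20]. Hence

$$\Lambda'(\theta)=\langle a,B(\theta)\rangle,\qquad J(\Lambda'(\theta))=\theta\Lambda'(\theta)-\Lambda(\theta)=H(B(\theta)). \tag{2}$$

Since $H$ is bounded, $\Lambda'(\theta)\to s_\pm$ as $\theta\to\pm\infty$.

## 3 Bound derivation

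The first theorem is the main result. The other two give explicit versions.

**Theorem 3.1.** *(Two-sided bound). There is an absolute constant $C$ such that, for every $n$, every matrix with entries in $[0,1]$ and every real $x$,*

$$P\{S>x+C\}\le\bar\Phi(w(x))\le P\{S\ge x-C\}. \tag{3}$$

The proof studies the tilted law $Q(\pi)\propto e^{\theta S(\pi)}$. A shift of the threshold by $C$ is worth a factor $e^{C|\theta|}$. Our estimates for $Q$ may therefore lose a fixed power of $e^{|\theta|}$, but nothing that grows with $n$.

Put $\kappa=e^{1+|\theta|}$. Write $X\preceq Y$ when $X\le\kappa^cY$ for an absolute constant $c$, which may change from line to line. As $\kappa\ge e$, this also absorbs absolute factors.

Let $\pi^{ii'}$ be $\pi$ with the columns of rows $i,i'$ exchanged, and put $\Delta_{ii'}=S(\pi)-S(\pi^{ii'})$. Then $|\Delta_{ii'}|\le2$, so $Q(\pi^{ii'})\le\kappa^2Q(\pi)$. Consequently, given the columns of any $n-u$ rows, each remaining row $i$ and remaining column $j$ satisfy

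$$\kappa^{-2}/u\le Q\{\pi(i)=j\mid\text{the given columns}\}\le\kappa^2/u. \tag{4}$$

The first lemma is a form of a theorem of Barvinok [21]. We include his induction because its full conclusion will be needed.

**Lemma 1.** *Let $0<d\le1$. Let $Z,Z'$ be square matrices with entries in $\{d\le\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le d^2/3\}$ that differ in at most one row or one column. Then $\operatorname{Re}(\operatorname{per}Z\cdot\overline{\operatorname{per}Z'})>0$.*

*Proof.* Expand along that row or column: $\operatorname{per}Z=\sum z_ju_j$ and $\operatorname{per}Z'=\sum z'_ju_j$, with $u_1=1$ in order one. Up to reordering, any two of the minors differ in one row or column. By induction, the $u_j$ have positive pairwise inner products as vectors of the plane.

Put $u=\sum u_j\ne0$. Then $|\sum c_ju_j|\le|u|\max|c_j|$ for real $c_j$. The real parts of the $z_j,z_j'$ contribute at least $d^2|u|^2$ to the inner product of the two permanents. The other terms have modulus at most $(2d^2/3+d^4/9)|u|^2$, which is smaller. ∎

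With $d=\kappa^{-2}$, the lemma applies to the following matrices and their minors:

$$\big(\kappa^{-1}e^{\theta a_{ij}+sg_{ij}}\big),\qquad g_{ij}\in[-1,1],\quad s\in\mathbb C,\quad |s|\le\kappa^{-5}. \tag{5}$$

The next lemma is the key step. It uses the complementary encoding of Jerrum and Sinclair [22]. To avoid losing powers of $n$, we first cut the alternating cycles into short pieces at random.

**Lemma 2.** *Every real function $f$ of the permutation satisfies*

$$\operatorname{Var}_Qf\preceq\frac1n\sum_{i<i'}E_Q\big(f(\pi)-f(\pi^{ii'})\big)^2. \tag{6}$$

*Proof.* Write $Q(\pi)\propto\prod_iM_{i\pi(i)}$ with $1\le M_{ij}\le\kappa$. Draw $\pi,\pi'$ independently from $Q$. Then mark each row $i$ independently with probability $1/(2M_{i\pi(i)}M_{i\pi'(i)})$, which is at least $p=1/(2\kappa^2)$. If $R$ is the set of marked rows, the probability of $(\pi,\pi',R)$ is proportional to

$$\prod_{i\notin R}\big(2M_{i\pi(i)}M_{i\pi'(i)}-1\big). \tag{7}$$

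Regard each unmarked row $i$ as an arc from column $\pi(i)$ to column $\pi'(i)$. The arcs form disjoint directed cycles and exactly $|R|$ directed paths, counting isolated columns as paths. The permutation $\pi$ matches $R$ to the last vertices of these paths, and $\pi'$ matches $R$ to their first vertices.

Let $\mathcal G$ record $R$ and the unordered pair $\{\pi(i),\pi'(i)\}$ for each $i\notin R$. The weight (7) depends only on $\mathcal G$. Given $\mathcal G$, the orientations of the components and the two bijections from $R$ to the paths are therefore independent and uniform. Also, $\pi$ and $\pi'$ have the same conditional law, so

$$2\operatorname{Var}_Qf=E(f(\pi)-f(\pi'))^2\le4E\operatorname{Var}(f(\pi)\mid\mathcal G).$$

Let $\pi^\gamma$ result from reversing the component $\gamma$. Tensorization of the variance and (B) give

$$\operatorname{Var}_Qf\le E\sum_\gamma\big(f(\pi)-f(\pi^\gamma)\big)^2+E\sum_{\substack{i<i'\\ i,i'\in R}}\frac{(f(\pi)-f(\pi^{ii'}))^2}{|R|}. \tag{8}$$

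Given $\pi,\pi'$ and $i,i'\in R$, the number $|R|-2$ dominates a binomial variable with parameters $n-2,p$. The conditional mean of $1/|R|$ is thus at most $1/((n-1)p)$. This bounds the second term as required.

For the first term, fix a row $r$ and an integer $L\ge1$. Put $i_{L+1}=r$ and define $i_L,\dots,i_1$ by $\pi'(i_s)=\pi(i_{s+1})$. Let $\mathcal E_{r,L}$ be the event that these $L+1$ rows are distinct. On this event put $j_s=\pi(i_{s+1})$ for $0\le s\le L$. Let $\pi_s$ agree with $\pi$ except that

$$\pi_s(r)=j_s,\qquad \pi_s(i_u)=j_u\quad(s<u\le L).$$

Then $\pi_L=\pi$ and $\pi_s=\pi_{s-1}^{\,i_sr}$.

Every reversal that changes $\pi$ produces $\pi_0$ for some $(r,L)$ with $i_1,\dots,i_L$ unmarked. For a path, $r$ is the marked row that $\pi$ matches to its last vertex. For a cycle, $r$ is any one of its rows. Different components give different rows $r$. Averaging over the marks and applying Cauchy–Schwarz bounds the first term of (8) by

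$$\sum_{r,L}(1-p)^LL\sum_{s=1}^LE\big[(f(\pi_s)-f(\pi_{s-1}))^2;\ \mathcal E_{r,L}\big]. \tag{9}$$

Fix $r,L,s$ and the value $i=i_s$. Put $\rho=\pi_{s-1}$. Let $\rho'$ be the permutation that agrees with $\pi'$ except that

$$\rho'(i_s)=j_L,\qquad\rho'(i_u)=j_{u-1}\quad(s<u\le L).$$

All but two factors cancel in the ratio

$$\frac{Q(\pi)Q(\pi')}{Q(\rho)Q(\rho')}=\frac{M_{ij_{s-1}}M_{rj_L}}{M_{ij_L}M_{rj_{s-1}}}\le\kappa^2.$$

The rows $i_s,\dots,i_L$ form, in this order, the cycle of $\rho'^{-1}\rho$ through $i$. So $(\rho,\rho')$ determines these rows and the columns $j_{s-1},\dots,j_L$. It therefore determines $(\pi,\pi')$.

That cycle has length $u=L-s+1$. For fixed $\rho$, expose $\rho'\sim Q$ one row at a time along the cycle of $\rho^{-1}\rho'$ through $i$. By (4), the probability that it closes at step $u$ is at most $\kappa^2/(n-u+1)\le\kappa^2L/n$. Each expectation in (9) is therefore at most

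$$\frac{\kappa^4L}{n}\sum_{i\ne r}E_Q\big(f(\rho)-f(\rho^{ir})\big)^2.$$

Since $\sum_LL^3(1-p)^L\le6p^{-4}$, this proves (6). ∎

We record a consequence. Let $F$ be a sum of terms in $[0,4]$ attached to disjoint groups of at most two rows, each term depending only on the columns of its group. Let $F_i$ be the term containing row $i$, or zero if there is none. Exchanging rows $i,i'$ changes $F$ by an amount whose square is at most $8(F_i+F_{i'})(\pi)+8(F_i+F_{i'})(\pi^{ii'})$. Hence (6) gives

$$\operatorname{Var}_QF\preceq E_QF. \tag{10}$$

We now derive limit estimates for $Q$. The passage from a zero-free region to central and local limit theorems is an established method [23, 24]. Lemma 2 supplies the decay of the characteristic function away from the origin, and also handles small variance.

**Lemma 3.** *Suppose $\sigma>0$. Put $T=S-K'(\theta)$ and $\sigma_\theta^2=K''(\theta)$. Then:*

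*(i) $\sigma^2\preceq\sigma_\theta^2\preceq\sigma^2$, $\ |K'(\theta)-\mu|\preceq\sigma^2$ and $|K'''(\theta)|\preceq\sigma^2$;*

*(ii) $\sup_t|Q\{T\le t\}-\Phi(t/\sigma_\theta)|\preceq1/\sigma$;*

*(iii) $Q\{|T|\le c_0\}\succeq1/(1+\sigma)$ for an absolute constant $c_0$.*

*Proof.* (i) Obtain $b$ from $a$ by centering rows and columns. Then $|b_{ij}|\le2$, $S-\mu=\sum b_{i\pi(i)}$ and $\sigma^2=\sum b_{ij}^2/(n-1)$ [11]. Put $K_0(s)=K(s)-\mu s$. From (A) and $e^y\le1+y+y^2e^{|y|}/2$,

$$0\le K_0(u)\le u^2e^{4|u|}\sigma^2\qquad(u\text{ real}).$$

By Lemma 1 and (5) with $g=a$, the function $K_0$ extends analytically to $|s-\theta|\le\kappa^{-5}$. On that disc,

$$\operatorname{Re}(K_0(s)-K_0(\theta))\le K_0(\operatorname{Re}s)\preceq\sigma^2.$$

The Borel–Carathéodory and Cauchy inequalities give

$$|K_0^{(j)}(s)|\preceq\sigma^2\qquad(j=1,2,3;\ \ |s-\theta|\le\kappa^{-5}/2). \tag{11}$$

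It remains to bound $\sigma_\theta$ from below. Centering gives

$$\sum_{i,i',j,j'}(b_{ij}+b_{i'j'}-b_{ij'}-b_{i'j})^2=4n^2\sum b_{ij}^2.$$

The average of $E\Delta_{ii'}^2$ over pairs of distinct rows is therefore $4\sigma^2/(n-1)$. We can thus fix $\lfloor n/2\rfloor$ disjoint pairs for which the sum $W$ of their $\Delta_{ii'}^2$ has $EW\ge2\sigma^2$. By (4), $E_QW\succeq\sigma^2$.

Condition on the unordered pair of columns assigned to each pair of rows. This fixes $W$. The remaining binary choices are independent under $Q$, and each alternative has probability at least $1/(1+\kappa^2)$. Thus $\sigma_\theta^2\succeq E_QW\succeq\sigma^2$.

The same conditioning, with $|1-p+pe^{\mathrm iu}|^2=1-4p(1-p)\sin^2(u/2)$, bounds $\chi(y)=E_Qe^{\mathrm iyT}$:

$$|\chi(y)|\le E_Q\exp(-\kappa^{-c}y^2W)\qquad(|y|\le1). \tag{12}$$

(ii) By (11) and (i), there is $y_0$ with $1\preceq y_0\le1$ such that, for $|y|\le y_0$,

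$$|\ln\chi(y)+\sigma_\theta^2y^2/2|\le\kappa^c\sigma^2|y|^3\le\sigma_\theta^2y^2/4.$$

In this range, therefore,

$$|\chi(y)-e^{-\sigma_\theta^2y^2/2}|\preceq\sigma^2|y|^3e^{-\sigma_\theta^2y^2/4}. \tag{13}$$

By Esseen's smoothing inequality, the distance in (ii) is $\preceq\sigma^2/\sigma_\theta^3+1/(y_0\sigma_\theta)\preceq1/\sigma$.

(iii) By (10) and Chebyshev's inequality, $Q\{W<E_QW/2\}\preceq\sigma^{-2}$. So (12) gives $|\chi(y)|\preceq\sigma^{-2}$ for $y_0\le|y|\le1$. Together with (13), this gives

$$\int_{-1}^1|\chi(y)-e^{-\sigma_\theta^2y^2/2}|\,dy\preceq\sigma^{-2}. \tag{14}$$

Let

$$\psi(t)=\Big(1-\frac{t^2}{c_0^2}\Big)\Big(\frac{\sin(t/4)}{t/4}\Big)^4,$$

with $c_0\ge3$ large enough that $\int\psi>0$. This function is integrable and lies below $\mathbf 1_{[-c_0,c_0]}$. Its Fourier transform is bounded and supported in $[-1,1]$. For a standard normal $Z$, Fourier inversion and (14) give $|E_Q\psi(T)-E\psi(\sigma_\theta Z)|\preceq\sigma^{-2}$. Moreover, $uE\psi(uZ)\to(2\pi)^{-1/2}\int\psi$ as $u\to\infty$. This proves (iii) when $\sigma\ge\kappa^{c_1}$, for a large enough absolute $c_1$.

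Now let $\sigma<\kappa^{c_1}$, so that $E_QT^2\preceq1$. Put $q=Q\{|T|\le3\}$; we may assume $q\le1/2$. Since $T$ is centered, $E_QT_+=E_Q|T|/2\ge3/4$. Hence $E_Q[T;T\ge1]\ge1/4$, and Cauchy–Schwarz gives $Q\{T\ge1\}\succeq1$. Likewise $Q\{T\le-1\}\succeq1$.

Thus $f=\max(-1,\min(T,1))$ has variance $\succeq1$. An exchange can alter $f$ only if $|T|\le3$. With $X=\sum_ib_{i\pi(i)}^2$ we have $\frac1n\sum_{i<i'}\Delta_{ii'}^2\le4X+4\sigma^2$. Lemma 2 now yields

$$1\preceq E_Q[X+\sigma^2;\ |T|\le3]\le\sqrt{q\,E_Q(X+\sigma^2)^2}.$$

By (4), $E_QX\preceq\sigma^2\preceq1$, and then $E_QX^2\preceq1$ by (10). Therefore $q\succeq1$. ∎

*Proof of Theorem 3.1.* The case $\sigma=0$ is trivial. Replacing $a_{ij}$ by $1-a_{ij}$ reflects (3), so assume $x\ge\mu$. The case $x>s_+$ is trivial. At $x=s_+$ the left inequality is trivial and the right one follows by a limit from below. We may therefore write $x=K'(\theta)$ with $\theta\ge0$.

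For $u\ge0$ put

$$\Psi(u)=e^{u^2/2}\bar\Phi(u)=\int_0^\infty e^{-ut}\,d\Phi(t).$$

Up to absolute factors, $\Psi(u)$ equals $1/(1+u)$ and $|\Psi'(u)|$ is at most $1/(1+u)^2$. Changing measure gives

$$P\{S>x+t\}=e^{-I(x)}E_Q[e^{-\theta T};T>t],\qquad\bar\Phi(w(x))=e^{-I(x)}\Psi(w(x)). \tag{15}$$

*Small tilts.* Let $\theta\le1/h$, where $h\ge1$ is an absolute constant to be chosen. The $O$-constants below do not depend on $h$.

Put $u=\theta\sigma_\theta$. We have $w(x)^2=2\int_0^\theta sK''(s)\,ds$. By Lemma 3(i), $w(x)$ and $u$ agree up to absolute factors and differ by $O(u^2/\sigma_\theta)$. Hence $\Psi(w(x))=\Psi(u)+O(1/\sigma_\theta)$.

For $|t|\le h$, the function $y\mapsto e^{-\theta y}\mathbf 1\{y>t\}$ has total variation at most $2e$. Lemma 3(ii) therefore gives

$$E_Q[e^{-\theta T};T>t]=\Psi(w(x))-\int_0^te^{-\theta y}\,d\Phi(y/\sigma_\theta)+O(1/\sigma_\theta).$$

If $\sigma_\theta\ge h$, the integral at $t=\pm h$ has the sign of $t$ and modulus at least $h\Phi'(1)/(e\sigma_\theta)$. Fix $h$ so large that this exceeds the error term. Then (3) holds with shift $h$.

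If $\sigma_\theta<h$, then $w(x)$, $\sigma$ and $x-\mu$ are bounded by absolute constants. So $\bar\Phi(w(x))$ lies between a positive absolute constant and $1/2$, and Chebyshev's inequality gives (3). Thus (3) holds with an absolute shift $C_0$ for $\mu\le x\le x_0=K'(1/h)$.

*Large tilts.* Let $\theta>1/h$. Every factor hidden in $\preceq$ is now at most $e^{c\theta}$.

By Lemma 3(i) and (ii), every unit interval has $Q$-probability $\preceq1/(1+\sigma)$. Summing over such intervals gives

$$E_Q[e^{-\theta T};T>C]\preceq e^{-C\theta}/(1+\sigma).$$

Also $w(x)^2\le2\theta(x-\mu)\preceq\sigma^2$, so $\Psi(w(x))\succeq1/(1+\sigma)$. By (15), the left inequality in (3) holds for a large absolute $C$.

For the right inequality, let $C_1$ be another large absolute constant. If $x\le x_0+C_1$, then

$$\bar\Phi(w(x))\le\bar\Phi(w(x_0))\le P\{S\ge x-C_0-C_1\}.$$

Otherwise write $x'=x-C_1=K'(\eta)$ with $\eta>1/h$. Lemma 3(iii), at the tilt $\eta$, gives

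$$P\{S\ge x'-c_0\}\ge e^{-I(x')-c\eta}/(1+\sigma).$$

Convexity gives $I(x)\ge I(x')+C_1\eta$. Moreover, $w(x)\ge w(x_0)$, which is at least a positive absolute multiple of $\sigma$. Hence

$$\bar\Phi(w(x))\le O(1)\,e^{-I(x')-C_1\eta}/(1+\sigma).$$

Taking $C_1$ large enough completes the proof. ∎

The exponent $I$ involves a permanent. The next theorem replaces it by a matrix scaling.

**Theorem 3.2.** *(Explicit bound). There is an absolute constant $C$ with the following property. For $\theta\ge0$, put $x=\langle a,B(\theta)\rangle$ and $z=\sqrt{2H(B(\theta))}$. Then*

$$P\{S>x+e^{C(1+\theta)}\}\le\bar\Phi(z)\le P\{S\ge x-C\}. \tag{16}$$

*Proof.* Write $B=B(\theta)$ and $\Pi_{ij}=Q\{\pi(i)=j\}$. We first show that

$$\sum_{i,j}|\Pi_{ij}-B_{ij}|\preceq1. \tag{17}$$

The products $B_{ij}B_{i'j'}$ and $B_{ij'}B_{i'j}$ differ by a factor at most $\kappa^2$. Summing over $i',j'$ gives $\kappa^{-2}\le nB_{ij}\le\kappa^2$.

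Delete row $i$ of the matrix (5), and then either column $h$ or column $h'$. By Lemma 1, the ratio of the two permanents has positive real part for $|s|\le\kappa^{-5}$. By Carathéodory's inequality, its logarithmic derivative at $0$ has modulus at most $2\kappa^5$. So the conditional means of $\sum_ug_{u\pi(u)}$ given $\pi(i)=h$ and given $\pi(i)=h'$ differ by at most $2\kappa^5+2$. Averaging over $h'$ and choosing signs for $g$ gives

$$\sum_{u,j}\big|Q\{\pi(u)=j\mid\pi(i)=h\}-\Pi_{uj}\big|\preceq1. \tag{18}$$

Put $r_{ij}=\Pi_{ij}/B_{ij}$. Since $Q(\pi)\propto\prod B_{i\pi(i)}$, this is the permanent of the $(i,j)$ minor of $B$ divided by $\operatorname{per}B$. Expanding that minor along column $h$ gives

$$\frac{r_{ij}}{r_{ih}}=\sum_u\frac{B_{uh}}{B_{uj}}\,Q\{\pi(u)=j\mid\pi(i)=h\}.$$

This also holds, trivially, for $j=h$. Multiply by $\Pi_{ih}$, sum over $h$ and use (18). The result is

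$$r_{ij}=\sum_u(\Pi B^{\mathsf T})_{iu}\,r_{uj}+e_{ij},\qquad\sum_j|e_{ij}|\preceq1.$$

The matrix $\Pi B^{\mathsf T}$ is doubly stochastic with entries at least $\kappa^{-2}/n$. It therefore contracts vectors of zero sum by a factor $1-\kappa^{-2}$ in $\ell^1$. With $\bar r_j=\frac1n\sum_ir_{ij}$, it follows that

$$\sum_i|r_{ij}-\bar r_j|\le\kappa^2\sum_i|e_{ij}|.$$

Finally, $1-\bar r_j=\sum_iB_{ij}(r_{ij}-\bar r_j)$. Hence

$$\sum_{i,j}B_{ij}|r_{ij}-1|\le2\sum_{i,j}B_{ij}|r_{ij}-\bar r_j|\le\frac{2\kappa^4}n\sum_{i,j}|e_{ij}|\preceq1,$$

which is (17).

By (2) and (17), $|K'-\Lambda'|\le\kappa^c$ on $[0,\theta]$. Thus $K(\theta)\le\Lambda(\theta)+\theta\kappa^c$, and so $I(x+\kappa^c)\ge z^2/2$. On the other hand, (C) gives

$$K(s)-\Lambda(s)=\ln\big(n^n\operatorname{per}B(s)/n!\big)\ge0$$

for all $s$, so $I(x)\le z^2/2$. Since $x\ge\mu$, we have $w(x)\le z\le w(x+\kappa^c)$. Theorem 3.1 now gives (16). ∎

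For the transductive split, both shifts in (16) can be replaced by 2. The proof is independent of the preceding ones. It compares derivatives in a parameter, as in [8, 9], along a family given by Rosén's Pareto order sampling [25].

**Theorem 3.3.** *(Explicit transductive bound). For the matrix (1), with arbitrary $a_i\in[0,1]$ and $l,k\ge1$, every real $x$ satisfies*

$$P\{k\nu_\tau>x+2\}\le\bar\Phi(v(x))\le P\{k\nu_\tau\ge x-2\}. \tag{19}$$

*Proof.* The right inequality is the left one for the losses $1-a_i$. For the left one, put $t=x+2$. We may assume $s_-<x<t<s_+$: the other cases are trivial, except $x=s_-$, which follows by a limit from above.

Let $p(u)=1/(1+e^{-u})$. Put $q_h=p(\hat y+\theta a_h)$, where $\hat y=\hat y(\theta)$ is chosen so that $\sum q_h=k$. Row $h$ of $B(\theta)$ has entries $(1-q_h)/l$ for $j\le l$ and $q_h/k$ for $j>l$. Hence $\Lambda'=\sum a_hq_h$.

Let $\bar a$ be the mean of the $a_h$ with weights $q_h(1-q_h)$. Then $\hat y'=-\bar a$, and

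$$\Lambda''=\sum q_h(1-q_h)(a_h-\bar a)^2>0,\qquad\Lambda'''=\sum q_h(1-q_h)(1-2q_h)(a_h-\bar a)^3\le\Lambda''.$$

*The Gaussian side.* Choose $\lambda$ with $\Lambda'(\lambda)=x$. Put

$$D(\theta)=\Lambda(\theta)-\Lambda(\lambda)-(\theta-\lambda)x,\qquad r=\operatorname{sgn}(\theta-\lambda)\sqrt{2D},\qquad F=\Phi(r).$$

Then $F$ is a smooth distribution function in $\theta$ with positive density, and $F(0)=\bar\Phi(v(x))$.

The function $2DD''-D'^2-2DD'$ vanishes at $\lambda$. Its derivative is $2D(D'''-D'')-2D'^2\le0$. Dividing the function by $2DD'$, which has the sign of $\theta-\lambda$, shows that

$$\frac{r''}{r'}=\frac{D''}{D'}-\frac{D'}{2D}\le1.$$

Since $rr'=\Lambda'-x$, we obtain

$$F''/F'\le x-\Lambda'+1. \tag{20}$$

*The sampling side.* Let the $Y_h$ be independent with distribution function $p$. Select the $k$ indices with the smallest values of $Y_h-\theta a_h$. Let $A(\theta)$ be the probability that their total loss exceeds $t$. Then $A(0)=P\{S>t\}$, $A(-\infty)=0$ and $A(+\infty)=1$.

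Write $p_h=p(y+\theta a_h)$, $\dot p_h=p_h(1-p_h)$ and $a(U)=\sum_{h\in U}a_h$. Conditioning on the $k$-th smallest value gives $A=\sum_i\int g_i\dot p_i\,dy$, where

$$g_i=\sum_{|U|=k-1,\ i\notin U}\mathbf 1\{a(U)+a_i>t\}\prod_{h\in U}p_h\prod_{h\notin U\cup\{i\}}(1-p_h).$$

All integrands decay exponentially in $|y|$, locally uniformly in $\theta$. Differentiating and integrating by parts gives

$$A'=\sum_{a_i>a_j}(a_i-a_j)\int\dot p_i\dot p_j\Big(\frac{\partial g_j}{\partial p_i}-\frac{\partial g_i}{\partial p_j}\Big)dy.$$

The terms whose indicator involves both $a_i$ and $a_j$ cancel. What remains is

$$A'=\sum_{U,i,j}(a_i-a_j)\int\rho\,dy,\qquad\rho=\dot p_i\dot p_j\prod_{h\in U}p_h\prod_{h\notin U\cup\{i,j\}}(1-p_h). \tag{21}$$

Here $|U|=k-1$, $i,j\notin U$ and $a(U)+a_j\le t<a(U)+a_i$.

Fix one term. Let $\omega_h(y)$ be the probability weights proportional to $q_h(1-p_h)$, and put $b(y)=\sum\omega_ha_h\in[0,1]$. Since $p_h-q_h=(e^{y-\hat y}-1)q_h(1-p_h)$,

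$$\sum a_hp_h-\Lambda'=b\Big(\sum p_h-k\Big).$$

Direct differentiation gives $\partial_yb=\sum\omega_h(b-a_h)p_h$ and

$$\partial_y\ln\rho=k-\sum p_h-p_i+1-p_j,$$

$$\partial_\theta\ln\rho=a(U)+a_i-\sum a_hp_h-a_ip_i+a_j(1-p_j).$$

Combining these identities yields

$$\partial_\theta\rho=\partial_y(b\rho)+\big(a(U)+a_i-\Lambda'-\xi\big)\rho, \tag{22}$$

where

$$\xi=(a_i-b)p_i+(b-a_j)(1-p_j)+\partial_yb\le(1-b)p_i+b(1-p_j)+\partial_yb.$$

We claim that $\xi\le1$. If $\theta\ge0$, then $p_h$ is nondecreasing in $a_h$. So $\partial_yb=-\operatorname{Cov}_\omega(a,p)\le0$, and the claim follows. If $\theta<0$, then $p_i\le p_j$ and

$$\partial_yb\le\sum\omega_h(b-a_h)_+\le\sum\omega_hb(1-a_h)=b(1-b).$$

In that case $\xi\le\max(b,1-b)+b(1-b)\le1$.

Integrating (22) in $y$ and summing as in (21) gives

$$A''\ge(t-\Lambda'-1)A'=(x-\Lambda'+1)A'.$$

By (20), the ratio $A'/F'$ of two probability densities is nondecreasing. Hence $A\le F$ everywhere. At $\theta=0$ this is the required inequality. ∎

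## 4 Valuation and comparison of the results

Theorem 3.3 gives an ORM bound that involves only mean losses.

**Corollary 4.1.** *Let the losses lie in $[0,1]$, and let $\bar\Phi(z)=\delta/N\le1/2$. Put $\nu'=\nu+2/l$ and $\nu_\tau'=\nu_\tau-2/k$. With probability at least $1-\delta$, every rule satisfies either $\nu_\tau'\le\nu'$ or*

$$l\,\mathrm{kl}(\nu',\nu_0)+k\,\mathrm{kl}(\nu_\tau',\nu_0)\le z^2/2. \tag{23}$$

*On the same event, with $\varepsilon^2=z^2n/(lk)$, we have $\nu_\tau'\le\nu'+\varepsilon/2$. If $k\ge l$, we also have*

$$\nu_\tau'\le\nu'+\frac{k\varepsilon^2}{2n}+\varepsilon\sqrt{\Big(\frac{k\varepsilon}{2n}\Big)^2+\nu'}. \tag{24}$$

*Proof.* For a fixed rule, the set $\{v\le z\}$ is a closed half-line. Letting $x$ decrease to its endpoint in (19) gives $P\{v(k\nu_\tau')>z\}\le\delta/N$. Take a union bound over the $N$ loss vectors.

If $\nu_\tau'>\nu'$, then $k\nu_\tau'>\mu$, so $J(k\nu_\tau')\le z^2/2$. Now $H(B)/n$ is the mutual information of a pair $(i,j)$ with law $B/n$. Replace $i$ by a Bernoulli variable of mean $a_i$, and $j$ by $\mathbf 1\{j>l\}$. This cannot increase the information, and (23) follows.

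Pinsker's inequality gives the bound with $\varepsilon/2$. For (24), use

$$\mathrm{kl}(u,\nu_0)\ge\frac{(u-\nu_0)^2}{2\nu_0}-\frac{(u-\nu_0)^3}{6\nu_0^2}.$$

When $k\ge l$, the cubic terms make a nonnegative total contribution to (23). Thus $(\nu_\tau'-\nu')^2\le\varepsilon^2\nu_0$. Substitute $\nu_0=(l\nu'+k\nu_\tau')/n$ and solve for $\nu_\tau'$. ∎

**Comparison.** Apart from corrections of order $1/l+1/k$, formula (24) has the same shape as the bound in [1]. There, $\varepsilon^2$ is at least $(\ln(N/\delta)+2)n^3/(2l^2k^2)$. Since $z^2\le2\ln(N/\delta)$, our $\varepsilon^2$ is smaller by a factor of at least $n^2/(4lk)$. For $k=100l$ this factor exceeds 25.

**The shifts cannot be below 1.** Take (1) with $k=1$, one loss equal to 0 and all others equal to 1. For fixed $0<x<1$, both $I(x)$ and $J(x)$ equal $(1-x)\ln n+O(1)$. Both Gaussian lower tails are therefore $n^{x-1+o(1)}$. However, $P\{S\le x+c\}=1/n$ whenever $0\le c<1-x$. So (3) and (19) fail with any shift below 1.

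**Exponential growth is necessary in (16).** Take the identity matrix, so that $S$ counts fixed points, and let $e^\theta=n-1$. Then $x=n/2$ and $z^2/2=\frac n2\ln\frac n4+O(1)$. For integers $0\le t\le n-2$ we have $P\{S=t\}\ge1/(3\,t!)$. At $t=\lfloor n/2+cn/\ln n\rfloor$,

$$\ln t!=\frac n2\ln\frac n{2e}+cn+o(n).$$

For small $c>0$ and large $n$, this gives $P\{S\ge t\}>\bar\Phi(z)$. The left shift in (16) must therefore be at least of order $e^\theta/\theta$. In particular, $w$ cannot be replaced by $v$ in Theorem 3.1.

**Computation.** For $z>0$, Theorem 3.1 locates the upper quantile of level $\bar\Phi(z)$ within $C$ of

$$x_z=\sup\{x:w(x)\le z\}=\inf_{\beta>0}\beta\big(K(1/\beta)+z^2/2\big).$$

We may assume $z^2\le2\ln n!$, because $I\le\ln n!$ on $[s_-,s_+]$. The function of $\beta$ then has derivative $z^2/2-I(K'(1/\beta))$, of modulus at most $n^2$. By Hoeffding's lemma, restricting to $\beta\le n^2$ changes the infimum by at most $1/8$.

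It is therefore enough to evaluate $n^4$ permanents to relative accuracy $n^{-2}$. The algorithm of Jerrum, Sinclair and Vigoda [26] does this in randomized polynomial time for nonnegative matrices. Every quantile of $S$, including those at exponentially small levels, can thus be computed in randomized polynomial time to within an absolute constant.

## 5 Conclusions

The Chernoff exponent determines the whole distribution of a bounded permutation sum, up to a constant shift. For the split used in Overall Risk Minimization, an explicit entropy formula does so with shift 2, whatever the loss values in $[0,1]$ and the sizes of the two sets.

Two questions about constants remain. The constant in Theorems 3.1 and 3.2 has not been computed, and the present proof would give a large value. The best constant in Theorem 3.3 lies between 1 and 2. The value 1 would extend the statement conjectured in [10] to all real-valued populations, and is not proved here.
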